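\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Consistency of Ensemble Binary Segmentation:\\
a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the consistency theorem of Korkas (2020) for Ensemble Binary
Segmentation (EBS) in the time-varying Autoregressive Conditional Duration
model. The theorem is false as stated: in an example with four change-points,
EBS fails with probability tending to one, however its voting and
post-processing are tuned. We prove the theorem after correcting the final
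selection step. The assumptions, the range of thresholds and the $\log T$
localisation rate are the original ones, and so is the probability bound for
the number of draws that Korkas prescribes. When the spacings are proportional
to the sample size, the proof also covers the original algorithm. The argument
is short and self-contained. It uses the curvature of the CUSUM weight function
in place of the usual analysis of the noiseless CUSUM curve, and it needs no
mixing theory.
\end{abstract}

\section{Introduction}

The waiting times between irregularly spaced events are often described by the
autoregressive conditional duration (ACD) model of \citet{ER}. When the
parameters of the model change at unknown times, a bounded transformation of
the data turns these changes into shifts in the mean, which Binary Segmentation
(BS) can look for. \citet{FS} took this approach for ARCH processes.

BS can miss change-points that lie close together. The Wild Binary Segmentation
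(WBS) of \citet{F14} responds by computing CUSUM statistics on random
intervals. \citet{WYR} found errors in its consistency proof and repaired it for
intervals no longer than a multiple of the minimal spacing $\delta_T$. The
Narrowest-Over-Threshold (NOT) method of \citet{BCF} gives priority to short
intervals. In a sample of size $T$, these guarantees require at least of order
$(T/\delta_T)^2$ draws, because both ends of an interval must fall near a
change-point. \citet{KLBM} use a deterministic family of intervals instead.

\citet{K} proposed Ensemble Binary Segmentation (EBS), which runs the whole of
BS on each of $M$ random intervals and lets the runs vote. He observed that one
well-placed end should then be enough. His Theorem~1 asserts that
$9(T/\delta_T)\log T$ draws recover the number of change-points, and their
locations to within $O(\log T)$, even when $\delta_T$ is of order $\log T$.

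That statement cannot be proved in its printed form, because it is false
(Proposition~\ref{prop:false}). On a staircase with a short middle step, a fixed
proportion of the runs split well inside the step, and voting retains the error.
In this work we show that the conclusion holds once the splits are selected
differently, with the random intervals and the BS runs left as they are
(Theorem~\ref{thm}). The printed probability bound also needs a lower bound on
$M$, which the prescribed number of draws satisfies.

The WBS proofs cited above study the noiseless CUSUM curve following \citet{V},
transfer its shape to the noisy curve, and carry an induction through the
recursion. We use none of these steps. At a split, the centred partial sums of
the \emph{observed} data touch a concave envelope, so they bend at least as much
as the envelope does. Noise alone cannot bend them that much. This locates each
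split regardless of the earlier splits and of the number of change-points in its
interval. For the noise, \citet{K} appeals to mixing rates; we use a direct
recursion for the moment generating function. We have not examined the
supplement containing his proof, and our counterexample concerns the statement
alone.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:transf} the
transformation and the noise bound. Section~\ref{sec:alg} describes the
algorithm and states the counterexample and the corrected theorem. All proofs
are given in the supplementary material that follows the conclusion.

\section{Time-varying ACD model}\label{sec:model}

Let $\varepsilon_1,\varepsilon_2,\ldots$ be independent standard exponential
variables. The durations follow
\begin{equation}\label{eq:acd}
x_t=\psi_t\varepsilon_t,\qquad
\psi_t=\omega(t)+\sum_{j=1}^p\alpha_j(t)x_{t-j}+\sum_{k=1}^q\beta_k(t)\psi_{t-k},
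\qquad 1\le t\le T.
\end{equation}
The vector $\Theta(t)$ of non-negative parameters is constant on each
\emph{segment} $(\eta_i,\eta_{i+1}]$, where
$0=\eta_0<\eta_1<\dots<\eta_{N+1}=T$. The change-points are
$\eta_1,\ldots,\eta_N$. We keep the assumptions of \citet{K} and their labels.
The constants in them do not depend on $T$.
\begin{itemize}
\item[(A1)] $0<\epsilon_1<\omega(t)\le\xi_1<\infty$ for all $t$.
\item[(A2)] $\sum_j\alpha_j(t)+\sum_k\beta_k(t)\le1-\epsilon_2$ for all $t$,
where $\epsilon_2\in(0,1)$.
\end{itemize}
His condition (A3) on the density of $\varepsilon_t$ serves to obtain mixing,
and we do not need it.

The recursion has to be started. We take the values $x_t,\psi_t$ with $t\le0$ to
be non-negative, independent of the innovations, and with means at most a
constant $K\ge\xi_1/\epsilon_2$. This includes a fixed start and a stationary
start. By induction, $\E x_t=\E\psi_t\le K$ for $t\ge1$. For each fixed
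parameter vector, the stationary ACD process has mean
$\omega/(1-\sum_j\alpha_j-\sum_k\beta_k)$, which is also at most $K$.

\section{Transformation of the duration process}\label{sec:transf}

The algorithm is applied to
$y_t=g_0(x_t,\ldots,x_{t-p},\psi_{t-1},\ldots,\psi_{t-q})$, where $g_0$
satisfies the following condition.
\begin{itemize}
\item[(A4)] $|g_0|\le\bar g$, and $g_0$ is Lipschitz with constant $C_g$ for the
$\ell_1$ norm.
\end{itemize}
Let $f_t$ be the mean of the same transformation of the stationary ACD process
with parameter $\Theta(t)$, and put $z_t=y_t-f_t$. Thus $f_t$ is constant on
each segment. Define the event
\[
\Omega_\lambda=\Big\{\,\Big|\sum_{s<t\le e}z_t\Big|\le\lambda\sqrt{e-s}\
\text{ for every $(s,e]$ contained in a segment}\Big\}.
\]

\begin{proposition}\label{prop:noise}
Under (A1), (A2) and (A4) there are constants $\lambda_0,\bar C_2>0$ such that
$\pr(\Omega_\lambda)\ge1-2T^2\exp(-\bar C_2\lambda^2)$ for all
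$\lambda\ge\lambda_0$.
\end{proposition}

The $z_t$ are not centred, and their bias can accumulate over an interval that
crosses many change-points. Our proof of consistency never sums the noise across
a change-point, which is why $N$ plays no part here.

\section{The segmentation algorithm}\label{sec:alg}

\subsection{The Binary Segmentation algorithm}

Write $\bar y_{(u,v]}$ for the average of $y_{u+1},\ldots,y_v$. For integers
$s<t<e$, the difference of means and the CUSUM statistic are
\[
D(s,t,e)=\bar y_{(s,t]}-\bar y_{(t,e]},\qquad
\Y_{s,e}^t=\sqrt{\frac{(t-s)(e-t)}{e-s}}\;D(s,t,e).
\]
On an interval $(s,e]$ with at least two points, BS finds a maximiser $b$ of
$|\Y_{s,e}^t|$. If the maximum exceeds the threshold $\pi_T$, it records a
\emph{split} at $b$ and continues on $(s,b]$ and $(b,e]$. Otherwise it stops. We
call $r=\min(b-s,e-b)$ the \emph{margin} of the split.

\subsection{The Ensemble Binary Segmentation algorithm}

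A \emph{draw} is the interval $(s,e]$ in which $s+1$ and $e$ are the smaller and
the larger of two independent uniform points of $\{1,\ldots,T\}$. EBS makes $M$
draws, independently of each other and of the data, runs BS on each, and pools
the splits. \citet{K} selects from the pool as follows.

\medskip\noindent\emph{Voting rule.}
Each pooled location receives one vote from every run that split there. Discard
the locations with fewer than $\pi_{thr}M$ votes. Go through the others in
decreasing order of votes, and keep each one unless a location already kept is
at distance less than $\Delta_T$.

\medskip\noindent
The value $\Delta_T=0$ corresponds to omitting his optional post-processing, and
$\pi_{thr}=0$ is the value he gives as the theoretical choice. We also consider
the following rule, which has no tuning parameter.

\medskip\noindent\emph{Margin rule.}
Go through the splits in increasing order of their margin $r$, and keep each one
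unless a split already kept is at distance less than $r/2$.

\medskip\noindent
Ties are broken arbitrarily throughout. The margin rule adapts the
narrowest-first principle of \citet{BCF} and the bottom-up merging of
\citet{Mes}. See \citet{CK} for a general treatment of pruning candidate
change-points.

\subsection{Theoretical properties of EBS}

The remaining assumptions concern the change-points.
\begin{itemize}
\item[(B1)] $N$ is unknown and may grow with $T$.
\item[(B2)] $\max_t|f_t|\le f^*$. (This follows from (A4).)
\item[(B3)] $\eta_{i+1}-\eta_i\ge\delta_T$ for $0\le i\le N$, where
$\delta_T\ge C_\delta\log T$ and $C_\delta$ is sufficiently large.
\item[(B4)] $|f_{\eta_i+1}-f_{\eta_i}|\ge f_\star>0$ for $1\le i\le N$.
\end{itemize}
For an output $\hat\eta_1<\dots<\hat\eta_{\hat N}$, let
\[
\cZ_T=\Big\{\hat N=N;\ \max_{1\le i\le N}|\hat\eta_i-\eta_i|\le C\log T\Big\}.
\]
Theorem~1 of \citet{K} asserts that, for suitable constants and all
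$C_1\sqrt{\log T}\le\pi_T\le C_2\sqrt{\delta_T}$, EBS satisfies
\begin{equation}\label{eq:claim}
\pr(\cZ_T)\ge1-\pi_z-\Big(1-\frac{\delta_T}{9T}\Big)^M.
\end{equation}
Here
$\pi_z=\bar C_1T^2\exp\{-\bar C_2(c'\sqrt{\log T}-\bar C_3(p+q)N/\sqrt{\log T})^2\}$,
with constants that make it vanish in the limit. He prescribes
$M\ge9(T/\delta_T)\log T$, so that the right-hand side of \eqref{eq:claim} tends
to one. The next result contradicts this assertion.

\begin{proposition}\label{prop:false}
There is a sequence of models satisfying (A1)--(A4) and (B1)--(B4), with $N=4$
and $\delta_T=\lceil\log^2T\rceil$, for which EBS with the voting rule has
$\pr(\cZ_T)\to0$. This holds for every constant $C$, every
$\pi_T=O(\sqrt{\delta_T})$, every $M\to\infty$, and all choices of $\pi_{thr}$
and $\Delta_T$, including data-dependent ones.
\end{proposition}

The corrected theorem is as follows.

\begin{theorem}\label{thm}
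Assume (A1), (A2), (A4) and (B1)--(B4). Fix $L\ge1$ and a sufficiently large
$c'$, and let $\pi_z=2T^2\exp(-\bar C_2c'^2\log T)$. There are constants
$C_1,C_2,C$ such that, whenever
$C_1\sqrt{\log T}\le\pi_T\le C_2\sqrt{\delta_T}$,
\begin{equation}\label{eq:main}
\pr(\cZ_T)\ge1-\pi_z-N\Big(1-\frac{\delta_T}{4T}\Big)^M
\end{equation}
for EBS with either of the following selections:
\begin{itemize}
\item[(a)] the margin rule;
\item[(b)] the voting rule, applied to the splits of margin at most
$L\delta_T$, with $\pi_{thr}=0$ and $2C\log T<\Delta_T\le\delta_T/2$.
\end{itemize}
If $M\ge9(T/\delta_T)\log\max(N,1)$, and in particular if
$M\ge9(T/\delta_T)\log T$, then \eqref{eq:claim} holds.
\end{theorem}

No margin exceeds $T/2$. Hence, when $\delta_T\ge T/(2L)$, part (b) is a
statement about the original algorithm. Part (a) covers every spacing allowed by
(B3), and its selection step needs no knowledge of $\delta_T$.

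Our $\pi_z$ is the original expression with $\bar C_1=2$ and $\bar C_3=0$. It is
smaller than any prescribed power of $1/T$ for large $c'$, whatever the value of
$N$. A positive $\bar C_3$ only enlarges the expression, as long as the quantity
being squared stays non-negative.

Some restriction on $M$ in \eqref{eq:claim} is needed for every rule that
selects from the pool. Take $M=1$, $N=2$, $\eta_1=\delta_T=T/20$ and
$\eta_2=19T/20$. The single draw must then extend to within $C\log T$ of both
change-points. The probability of this tends to $1/200$, whereas the right-hand
side of \eqref{eq:claim} tends to $1/180$.

\section{Conclusion}

The central idea of EBS is sound: one well-placed end of an interval is enough
for BS to locate a nearby change-point to within $O(\log T)$. Votes do not
separate these accurate splits from the others when the spacings are short, but
margins do. The number of draws needed is therefore linear in $T/\delta_T$, up
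to a logarithm, as \citet{K} claimed. We have not optimised the constants or
studied the margin rule numerically.

\appendix
\section{Supplementary material}

\subsection{Proof of Proposition \ref{prop:noise}}

The analogous inequality for homogeneous geometrically ergodic Markov chains is
due to \citet{DG}, and the telescoping used below is familiar from moment
inequalities for dependent sums \citep[Chapter~2]{Rio}. We argue directly.

Let $\nu=\max(p,q,1)$, $\rho=(1-\epsilon_2)^{1/\nu}$, $\zeta_t=y_t-\E y_t$ and
$R_j=1+\sum_{l=0}^{\nu-1}(x_{j-l}+\psi_{j-l})$. Let $\cF_j$ be the history up to
time $j$. The letter $c$ denotes constants depending only on
$p,q,K,\epsilon_2,\bar g$ and $C_g$.

\medskip\noindent\emph{Step 1: the process forgets its past.}
Restart \eqref{eq:acd} at time $j\ge0$ from new values $x'_t,\psi'_t$,
$j-\nu<t\le j$, which are independent of the original process and have means at
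most $K$. Use the same parameters and innovations after time $j$. Let $a_t$ be
the larger of $\E(|x_t-x'_t|\mid\cF_j)$ and $\E(|\psi_t-\psi'_t|\mid\cF_j)$. For
$j-\nu<t\le j$ we have $a_t\le(1+K)R_j$. For $t>j$ the two expectations are
equal, and (A2) gives $a_t\le\rho^\nu\max_{1\le l\le\nu}a_{t-l}$. By induction
$a_t\le(1+K)\rho^{t-j}R_j$. The restarted process is independent of $\cF_j$, so
(A4) gives
\[
|\E(y_t\mid\cF_j)-\E y'_t|\le c\rho^{t-j}R_j,\qquad t>j.
\]
If the new values have the same joint law as the old ones, then
$\E y'_t=\E y_t$. If $j=\eta_i$ and they have the stationary law for
$\Theta(\eta_i+1)$, then $\E y'_t=f_t$ on $(\eta_i,\eta_{i+1}]$. Since
$\E R_j\le c$, these two choices yield
\begin{equation}\label{eq:forget}
|\E(\zeta_t\mid\cF_j)|\le c\rho^{t-j}R_j\quad(t>j),\qquad\qquad
\sum_{\eta_i<t\le\eta_{i+1}}|\E y_t-f_t|\le c.
\end{equation}

\noindent\emph{Step 2: the moment generating function.}
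Define $\theta_0>0$ by $\exp(2\bar g\nu\theta_0)(1-\epsilon_2)=1-\epsilon_2/2$,
and let $|\theta|\le\theta_0$. Fix $s\ge0$ and put
\[
G_t=\exp\Big(\theta\sum_{s<i\le t}\zeta_i\Big),\qquad
H_t=\max_{i\le t}\E G_i,\qquad
u_t=\max\{\E(G_{t-1}x_t),\E(G_{t-1}\psi_t)\},
\]
with $G_t=1$ for $t\le s$. Since $|\zeta_i|\le2\bar g$, we have
$G_t\le\exp(2\bar g\nu\theta_0)G_{t-l}$ for $0\le l\le\nu$. For $t\ge1$ the two
expectations in $u_t$ are equal, so \eqref{eq:acd} gives
\[
u_t\le\xi_1H_{t-1}+(1-\epsilon_2/2)\max_{1\le l\le\nu}u_{t-l}.
\]
As $u_t\le K$ for $t\le0$ and $\xi_1\le\epsilon_2K$, induction gives
$u_t\le2KH_{t-1}$. Hence $\E(G_{j-1}R_j)\le cH_{j-1}$.

For $t>s$, write $G_{t-1}=1+\sum_{s<j<t}(G_j-G_{j-1})$. The $j$th difference is
$\cF_j$-measurable and at most $c|\theta|G_{j-1}$ in absolute value. By
$\E\zeta_t=0$ and \eqref{eq:forget},
\[
|\E(G_{t-1}\zeta_t)|\le c|\theta|\sum_{s<j<t}\rho^{t-j}\,\E(G_{j-1}R_j)
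\le c|\theta|H_{t-1}.
\]
Since $G_t\le G_{t-1}(1+\theta\zeta_t+c\theta^2)$, it follows that
$H_t\le(1+c\theta^2)H_{t-1}$. Therefore $\E G_e\le\exp\{c\theta^2(e-s)\}$ for
$e>s$. This bound extends to $|\theta|>\theta_0$, because then
$\log G_e\le(2\bar g/\theta_0)\theta^2(e-s)$.

By Chernoff's bound, $|\sum_{s<t\le e}\zeta_t|$ exceeds
$\frac12\lambda\sqrt{e-s}$ with probability at most $2\exp(-\bar C_2\lambda^2)$.
There are at most $T^2$ intervals. Within a segment, \eqref{eq:forget} shows
that replacing $\zeta_t$ by $z_t$ changes the sum by at most $c$, which is at
most $\lambda/2$ for $\lambda\ge\lambda_0=2c$. \qed

\subsection{Proof of Theorem \ref{thm}}

The first lemma holds for any sequence $y_t$.

\begin{lemma}\label{lem:env}
Let $\Lambda=\max_t|\Y_{s,e}^t|$ be attained at $b$. Then
\begin{align}
|D(t-h,t,t+h)|&\le\frac{4\Lambda\sqrt{t+h-s}}{h}
&&\text{for } s\le t-h<t+h\le e,\label{eq:up}\\
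|D(u,b,v)|&\ge\frac{\Lambda(v-u)}{8(v-s)^{3/2}}
&&\text{for } s\le u<b<v\le e.\label{eq:low}
\end{align}
\end{lemma}

\begin{proof}
Take $s=0$, and let $S(t)=\sum_{i=1}^t(y_i-\bar y_{(0,e]})$ and
$w(x)=\sqrt{x(e-x)/e}$. Then $\Y_{0,e}^t=S(t)/w(t)$, so
$|S(t)|\le\Lambda w(t)\le\Lambda\sqrt t$ for $0\le t\le e$. Moreover, $D$ is the
drop in the slope of $S$:
\[
D(u,t,v)=\frac{S(t)-S(u)}{t-u}-\frac{S(v)-S(t)}{v-t}.
\]
This gives \eqref{eq:up}. Changing the sign of $y$ if necessary, we have
$S(b)=\Lambda w(b)$. Since $S\le\Lambda w$ at $u$ and $v$, the drop of $S$ at
$(u,b,v)$ is at least $\Lambda$ times that of $w$. Now
$w''=-1/(4w^3)\le-1/(4v^{3/2})$ on $(0,v)$, so $w(x)+x^2/(8v^{3/2})$ is concave
on $[0,v]$ and has a non-negative drop. The drop of $x^2$ is $-(v-u)$, and
\eqref{eq:low} follows.
\end{proof}

Put $\lambda=c'\sqrt{\log T}$ and
\[
A=400L^{3/2},\qquad C_1=Ac',\qquad C_2=f_\star/30,\qquad
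C=144L(Ac'/f_\star)^2,
\]
so that $A\lambda\le\pi_T\le f_\star\sqrt{\delta_T}/30$. By (B3) we may assume
$\delta_T\ge6$. We work on $\Omega_\lambda$, where
\begin{align}
|D(u,t,v)|&\le2\lambda/\sqrt{\min(t-u,v-t)}
&&\text{if $(u,v]$ lies in a segment,}\label{eq:flat}\\
|D(\eta-h,\eta,\eta+h)|&\ge f_\star-2\lambda/\sqrt h
&&\text{if $\eta$ is a change-point and $1\le h\le\delta_T$.}\label{eq:jump}
\end{align}
These are the only facts about the data that we use, and they are unaffected by
reversing time.

\begin{lemma}\label{lem:loc}
If $b$ is a split of margin $r$, then a change-point exists, and the nearest one
is at distance $d<r/4$ from $b$. If $r\le L\delta_T$, then also $d\le C\log T$.
\end{lemma}

\begin{proof}
After reversing and shifting time, we may assume that the interval being split
is $(0,e]$ with $r=b\le e/2$. Its maximal CUSUM is $\Lambda>\pi_T\ge A\lambda$.
Let $h=\lceil b/(4L)\rceil$, so that $h\le b$ and $2b\le8Lh$. Suppose that
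$0\le u<b<v\le2b$, that $v-u\ge h$, and that $(u,v]$ lies in a segment.
Comparing \eqref{eq:low} with \eqref{eq:flat} gives
\begin{equation}\label{eq:key}
\Lambda\sqrt{\min(b-u,v-b)}\le16(8L)^{3/2}\lambda\sqrt h\le A\lambda\sqrt h.
\end{equation}
If no change-point were at distance less than $h$ from $b$, the choice
$(u,v)=(b-h,b+h)$ would give $\Lambda\le A\lambda$. Hence the nearest
change-point $\eta$ is at distance $d\le h-1<b/(4L)\le r/4$.

Now let $b\le L\delta_T$ and $d\ge1$. Then $h\ge2$, so
$d+h<2h\le4(h-1)<b/L\le\min(b,\delta_T)$. We may therefore apply \eqref{eq:key}
with $(u,v)=(\eta,b+h)$ if $\eta<b$, and with $(u,v)=(b-h,\eta)$ if $\eta>b$. We
may also compare \eqref{eq:up} with \eqref{eq:jump} at $t=\eta$, since
$0\le\eta\pm h\le2b$. The two results are
\[
\Lambda\sqrt d\le A\lambda\sqrt h,\qquad
f_\star\sqrt h\le4\sqrt{8L}\,\Lambda+2\lambda\le12\sqrt L\,\Lambda.
\]
Multiplying them gives $f_\star\sqrt d\le12\sqrt L\,A\lambda$, that is,
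$d\le C\log T$.
\end{proof}

We say that a split \emph{belongs} to its nearest change-point. Let
$k=\lfloor\delta_T/4\rfloor\ge\delta_T/8$. A draw $(s,e]$ is \emph{favourable}
for a change-point $\eta$ if both $\eta-s$ and $e-\eta$ are at least $k$, and
one of them is at most $3k$.

\begin{lemma}\label{lem:find}
On a draw that is favourable for $\eta$, BS makes a split that belongs to $\eta$
and has margin at most $\delta_T$.
\end{lemma}

\begin{proof}
By symmetry, let $\eta-s\le3k$. On any interval $(s,e']$ with $e'\ge\eta+k$,
inequalities \eqref{eq:up} and \eqref{eq:jump} with $t=\eta$ and $h=k$ give
$8\Lambda\ge f_\star\sqrt k-2\lambda\ge10\pi_T-2\lambda>8\pi_T$. So BS splits
every such interval that it visits. Follow the left-hand subintervals until the
first split with $b<\eta+k$. Its margin is at most $b-s<4k\le\delta_T$. By
Lemma~\ref{lem:loc}, it belongs to a change-point at distance less than $k$ from
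$b$. As $|b-\eta|<3k$, that change-point is $\eta$ by (B3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
By Proposition~\ref{prop:noise}, $\pr(\Omega_\lambda)\ge1-\pi_z$. If $N=0$,
Lemma~\ref{lem:loc} shows that there are no splits on $\Omega_\lambda$. So let
$N\ge1$, which forces $\delta_T\le T/2$.

For a change-point $\eta\le T/2$, there are $2k+1\ge\delta_T/3$ values of $s$ in
$[\eta-3k,\eta-k]$ and at least $3T/8$ values of $e$ in $[\eta+k,T]$. Each such
pair has probability $2/T^2$, so a draw is favourable for $\eta$ with
probability at least $\delta_T/(4T)$. The case $\eta>T/2$ is symmetric. Thus,
with probability at least the right-hand side of \eqref{eq:main},
$\Omega_\lambda$ holds and every change-point has a favourable draw. By
Lemma~\ref{lem:find}, a split of margin at most $\delta_T$ then belongs to each
change-point. We show that $\cZ_T$ follows.

(a) Consider, in the order of the margin rule, the first split that belongs to a
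given change-point. Its margin is $r\le\delta_T$. All earlier splits belong to
other change-points and have margins at most $r$. By Lemma~\ref{lem:loc}, they
are at distance more than $\delta_T-r/2\ge r/2$ from it, so it is kept. A later
split that belongs to the same change-point has margin $r'\ge r$. It is at
distance less than $r/4+r'/4\le r'/2$ from the first, so it is rejected. Exactly
one split is therefore kept for each change-point, and its error is at most
$\min(C\log T,\delta_T/4)$.

(b) By Lemma~\ref{lem:loc}, the splits of margin at most $L\delta_T$ form $N$
non-empty groups, each within $C\log T$ of its change-point. Distances within a
group are at most $2C\log T<\Delta_T$. Distances between groups are at least
$\delta_T-2C\log T>\Delta_T$. Whatever the votes, exactly one location is kept
from each group.

This proves \eqref{eq:main}. Finally, let $x=\delta_T/T$. We have
$1-x/4\le(1-x/9)^2$, and $N(1-x/9)^M\le1$ when $M\ge(9/x)\log N$. Hence
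$N(1-x/4)^M\le(1-x/9)^M$, which gives \eqref{eq:claim}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:false}}

\noindent\emph{The model.}
Take all $\alpha_j=\beta_k=0$ and $y_t=x_t/(1+x_t)$. This is the transformation
of \citet{K} with intercept and $\epsilon$ equal to one and the other
coefficients zero. The $y_t$ are independent, and their mean is continuous and
strictly increasing in $\omega$. We can therefore fix
$\omega_-<\omega_0<\omega_+$ for which the means are $\mu-\kappa$, $\mu$ and
$\mu+\kappa$, with $\kappa>0$. Let
\[
\delta=\delta_T=\lceil\log^2T\rceil,\qquad a=\lfloor T/2\rfloor,\qquad
\ell=\lceil\sqrt T\rceil.
\]
Place the change-points at $\delta,2\delta,a,a+\ell$, and give the five segments
the parameters $\omega_+,\omega_0,\omega_+,\omega_0,\omega_-$. All the
assumptions hold for large $T$.

Subtract $\mu$ from $y_t$, which does not affect BS, and put
$W(t)=\sum_{i\le t}y_i$. Let $\lambda=c'\sqrt{\log T}$ with $c'$ large. With
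probability tending to one, $\Omega_\lambda$ holds and
\begin{equation}\label{eq:peak}
\max_{a\le t\le a+\ell}W(t)\ge W^*+\ell^{1/4},\qquad
\text{where } W^*=\max\{W(a),W(a+\ell)\}.
\end{equation}
Indeed, the increments of $W$ on $(a,a+\ell]$ are independent, identically
distributed, centred, bounded and non-degenerate. By Donsker's theorem,
$(\max_{[a,a+\ell]}W-W^*)/\sqrt\ell$ converges in law to a positive multiple of
$\max_{[0,1]}B-\max\{0,B(1)\}$, where $B$ is a Brownian motion. This limit is
almost surely positive. We work on these two events, with $T$ large.

Call a draw \emph{wide} if $T/8\le s\le T/4$ and $e\ge3T/4$. We show that the
first split $b$ of every wide draw lies in $J=(a+2\delta,\,a+\ell-2\delta)$. All
bounds below are uniform over wide draws.

\medskip\noindent\emph{Step 1: a rough location.}
On $(s,e]$, write $y_t=f^\circ_t+z_t+\kappa\mathbb{I}(a<t\le a+\ell)$, where
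$f^\circ_t=\kappa$ for $t\le a$ and $f^\circ_t=-\kappa$ for $t>a$. The CUSUM at
$t$ of any sequence $\gamma_i$ is bounded in absolute value by
\[
\Big|\sum_{s<i\le t}\gamma_i\Big|\Big/\sqrt{t-s}
+\Big|\sum_{t<i\le e}\gamma_i\Big|\Big/\sqrt{e-t}.
\]
For $z$ this is $O(\lambda)$, as there are only five segments. For the indicator
it is $O(\ell/\sqrt T)=O(1)$, because $(s,t]$ or $(t,e]$ can meet $(a,a+\ell]$
only if its length is at least $T/5$. For $t\le a$, the CUSUM of $f^\circ$ is
\[
2\kappa(e-a)\sqrt{\frac{t-s}{(e-s)(e-t)}},
\]
whose derivative in $t$ is at least $\kappa/(5\sqrt T)$. By symmetry, it
decreases at least as fast for $t\ge a$. Its value at $a$ is of order $\sqrt T$,
which dominates $\pi_T+\lambda$. So BS does split, and
$|b-a|=O(\lambda\sqrt T)$. It follows that
\[
\mu_1:=\bar y_{(s,b]}=\kappa+O(\lambda/\sqrt T),\qquad
\mu_2:=\bar y_{(b,e]}=-\kappa+O(\lambda/\sqrt T).
\]

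\noindent\emph{Step 2: the split lies in $J$.}
The square $(\Y_{s,e}^t)^2$ is the reduction in the residual sum of squares
obtained by allowing a jump at $t$. Hence $(b,\mu_1,\mu_2)$ is a least squares
fit with one jump, and $t=b$ minimises
\[
\sum_{s<i\le t}(y_i-\mu_1)^2+\sum_{t<i\le e}(y_i-\mu_2)^2
=\text{const}-2(\mu_1-\mu_2)\Big\{W(t)-\frac{\mu_1+\mu_2}{2}\,t\Big\}.
\]
We have $\mu_1>\mu_2$, and $(\mu_1+\mu_2)(b-t)=O(\lambda^2)$ for
$a\le t\le a+\ell$. So \eqref{eq:peak} gives
$W(b)\ge W^*+\ell^{1/4}-O(\lambda^2)$. On the other hand, a point $t\in(s,e)$
outside $[a,a+\ell]$, at distance $d$ from it, has
$W(t)\le W^*+\lambda\sqrt d-\kappa d\le W^*+\lambda^2/(4\kappa)$. A point of
$[a,a+\ell]\setminus J$ has $W(t)\le W^*+\lambda\sqrt{2\delta}$. Since
$\ell^{1/4}$ dominates every power of $\log T$, we conclude that $b\in J$.

\medskip\noindent\emph{Step 3: voting retains the error.}
The probability that a draw is wide tends to $1/16$. With probability tending to
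one, at least $M/20$ draws are therefore wide, and some $b^*\in J$ has at least
$M/(20\ell)$ votes. A location below $3\delta$ receives votes only from draws
with $s<3\delta$. The expected number of such draws is at most
$6M\delta/T=o(M/\ell)$. By Markov's inequality, with probability tending to one
$b^*$ has more votes than every location below $3\delta$.

Suppose that $\cZ_T$ also holds. Then locations within $C\log T$ of $\delta$ and
of $2\delta$ are both kept. Hence $\Delta_T\le\delta+2C\log T$, and $b^*$ passes
the vote threshold. So the output contains $b^*$ or a location within $\Delta_T$
of it. That location is more than $2\delta-\Delta_T\ge\delta-2C\log T>C\log T$
away from every change-point, which contradicts $\cZ_T$. \qed

\end{document}
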